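# A Short Proof of Best-of-Both-Worlds Regret Bounds for Partial Monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tsuchiya, Ito, and Honda (2023a) showed that one partial monitoring algorithm can be nearly optimal in both the stochastic and the adversarial regime. We give a short, self-contained proof of their regret bounds, using a simpler algorithm. As in their work, games are non-degenerate and have no duplicate actions, and the gap-dependent bounds assume a unique optimal action. The algorithm is exponential weights with a learning rate that maximizes a penalized potential, so one telescoping inequality serves both observability classes. For locally observable games, the regret is $O(m^2k_\Pi^2\log(T)\log(k_\Pi T)/\Delta_{\min})$ in the stochastic regime and $O(mk_\Pi\sqrt{T\log k_\Pi})$ in the adversarial regime. Here $T$ is the horizon, $k_\Pi$ the number of Pareto optimal actions, $m$ the largest number of symbols of an action, and $\Delta_{\min}$ the smallest gap. For globally observable games with known $T$, the bounds are $O(c_{\mathcal G}^2\log(T)\log(k_\Pi T)/\Delta_{\min}^2)$ and $O((c_{\mathcal G}^2\log(k_\Pi T))^{1/3}T^{2/3})$, where $c_{\mathcal G}$ depends on the game. The bounds under adversarial corruptions are also recovered.

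## 1. Introduction

In partial monitoring (PM), a learner must keep its loss small without observing it. A game $\mathcal G=(L,\Phi)$ with $k$ actions and $d$ outcomes consists of a known loss matrix $L\in[0,1]^{k\times d}$ and a known feedback matrix $\Phi\in\Sigma^{k\times d}$. In each of $T\ge3$ rounds, an opponent picks an outcome $x_t\in[d]$, possibly depending on the past. Without seeing it, the learner draws an action $A_t\in[k]$, incurs $L_{A_tx_t}$, and observes only $\sigma_t=\Phi_{A_tx_t}$. The regret is

$$
R_T=\mathbb E\Big[\sum_{t=1}^T(L_{A_tx_t}-L_{a^*x_t})\Big],\qquad a^*\in\arg\min_{a\in[k]}\mathbb E\Big[\sum_{t=1}^TL_{ax_t}\Big].
$$

Outcomes are i.i.d. in the *stochastic regime* and unrestricted in the *adversarial regime*. A best-of-both-worlds (BOBW) algorithm performs well in both without being told which one it faces (Bubeck and Slivkins, 2012). Tsuchiya et al. (2023a) gave the first such algorithms for PM, one for locally observable games and one for globally observable games. Their analysis combines exploration by optimization (Lattimore and Szepesvári, 2020a) with recursively defined learning rates, which are treated separately for the two classes.

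### 1.1 Contribution of This Study

We prove both main guarantees of Tsuchiya et al. (2023a) under their assumptions, including the bounds under corruptions. Every bound is of the same order as theirs or smaller (Table 1). The guarantees are attained by our Algorithm 1, and we do not analyze their particular learning rates.

No result on PM or online learning is used without proof. The only outside tools are von Neumann's minimax theorem and the description of a polytope by its facets.

**Table 1.** Orders of regret for non-degenerate games without duplicate actions. The stochastic bounds assume a unique optimal action. Here $\Lambda=\log(k_\Pi T)$.

| Observability | Reference | Stochastic | Adversarial |
|---|---|---|---|
| Local | Tsuchiya et al. (2023a) | $m^2k^4\Lambda\log T/\Delta_{\min}$ | $mk^{3/2}\sqrt{T\log T\log k_\Pi}+mk^2\log k_\Pi$ |
| Local | **Theorem 7** | $m^2k_\Pi^2\Lambda\log T/\Delta_{\min}$ | $mk_\Pi\sqrt{T\log k_\Pi}$ |
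| Global | Tsuchiya et al. (2023a) | $c_{\mathcal G}^2\Lambda\log T/\Delta_{\min}^2$ | $(c_{\mathcal G}^2\Lambda\log T)^{1/3}T^{2/3}$ |
| Global | **Theorem 9** | $c_{\mathcal G}^2\Lambda\log T/\Delta_{\min}^2$ | $(c_{\mathcal G}^2\Lambda)^{1/3}T^{2/3}$ |

### 1.2 Technical Summary

The main simplification concerns the learning rate. We choose its inverse $\beta_t$ to maximize the exponential weights potential minus a penalty $F_t(\beta)$. The next maximum is at least the value at the old $\beta_t$, so the potential telescopes however the rate moves. The derivative of the potential in $\beta$ is minus the entropy of the weights. The optimality condition therefore bounds each round's regret by the *current* entropy, which is what a self-bounding argument needs. There is no recursion to solve, and $\beta_t$ need not be monotone. Penalties proportional to $t/\beta$ and $(t/\beta)^2$ give the local and global results, at the price of one scalar maximization per round.

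The second simplification concerns exploration in locally observable games. We replace the nonlinear saddle-point problem of exploration by optimization with a finite matrix game between systems of paths and outcomes. The variance is then bounded by counting the mass routed through each action. This gives $O(m^2k_\Pi^2)$ in place of $O(m^2k^3)$.

### 1.3 Related Work

Later BOBW analyses for PM obtain sharper or more adaptive bounds with further machinery. Tsuchiya et al. (2023b) adapt the learning rate to both stability and penalty terms. Tsuchiya et al. (2024) extend exploration by optimization to hybrid regularizers with action-wise rates. For globally observable games, the shortest direct route we know is that of Tsuchiya and Ito (2024). It uses two Tsallis entropies, a peeling argument for the learning rate, and a comparison of consecutive entropies. Dann et al. (2023) instead give a hierarchical reduction. The last three works attain stochastic regret of order $\log T$, which our $\log^2T$ bounds do not match.

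Several of our ingredients have known sources.

- The closest precedent for the learning rate is the root-entropic regularization of Bilodeau et al. (2023) for prediction with expert advice. Apart from a floor on $\beta$ and constants, our penalty $t/\beta$ is the dual form of their regularizer. Our contribution is to analyze it as a maximum over $\beta$, with a general penalty and under partial feedback.
- Loss-decreasing paths, the transfer of mass along them (the *water transfer operator*), the bound in Lemma 2, and the use of minimax duality come from Lattimore and Szepesvári (2019, 2020a, 2020b).
- The constraint $p\ge q/2$ appears in Tsuchiya et al. (2024).
- The self-bounding technique is from Gaillard et al. (2014) and Zimmert and Seldin (2021). Its combination with the Shannon entropy, and exploration that shrinks as the weights concentrate, follow Ito et al. (2022) and Tsuchiya et al. (2023a).

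## 2. Background

**Notation.** Let $\mathcal P_k$ be the probability simplex in $\mathbb R^k$, $e_i$ the $i$-th basis vector, and $\ell_a$ the $a$-th row of $L$. The Shannon entropy is $H(q)=-\sum_bq_b\log q_b$, and $u(q)=1-\max_bq_b$. Let $m$ be the largest number of distinct symbols in a row of $\Phi$. All constants hidden by $O(\cdot)$ are universal.

**Partial Monitoring.** The *cell* of action $a$ is $\mathcal C_a=\{\nu\in\mathcal P_d:\ell_a^\top\nu\le\ell_b^\top\nu\text{ for all }b\}$. An action is *Pareto optimal* if its cell has dimension $d-1$. Let $\Pi$ be the set of these actions, and $\mathcal P(\Pi)\subseteq\mathcal P_k$ the distributions supported on $\Pi$. We abbreviate

$$
n=k_\Pi=|\Pi|,\qquad \Lambda=\log(nT).
$$

Two actions $a,b\in\Pi$ are *neighbors* if $\dim(\mathcal C_a\cap\mathcal C_b)=d-2$.

As in Tsuchiya et al. (2023a), we assume throughout that the rows of $L$ are distinct and that the game is *non-degenerate*, meaning that every action with a nonempty cell is in $\Pi$. Then $a^*\in\Pi$, because $\mathcal C_{a^*}$ contains $\mathbb E[\sum_te_{x_t}]/T$. If $n=1$, always playing the action in $\Pi$ has zero regret. We therefore assume $n\ge2$, so that $\Lambda\ge1$.

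The game is *globally observable* if, for all neighbors $b,b'$, there is $w_{bb'}:[k]\times\Sigma\to\mathbb R$ with

$$
\sum_{a=1}^kw_{bb'}(a,\Phi_{ax})=L_{bx}-L_{b'x}\quad\text{for all }x\in[d]. \tag{1}
$$

It is *locally observable* if one can also take $w_{bb'}(a,\cdot)=0$ for $a\notin\{b,b'\}$.

**Loss Difference Estimation.** Call $G:[k]\times\Sigma\to\mathbb R^\Pi$ *unbiased* if, for every $x$, the quantity $\sum_aG(a,\Phi_{ax})_b-L_{bx}$ does not depend on $b\in\Pi$. Averages of unbiased functions are unbiased.

A *path system* $\tau$ consists of a root $b_0\in\Pi$ and, for each $b\in\Pi$, a simple path $P_b$ from $b$ to $b_0$ whose consecutive actions are neighbors. A path includes its endpoints, and $P_{b_0}$ is the single action $b_0$. Define

$$
G^\tau(a,\sigma)_b=\sum_{(b',b'')\text{ a step of }P_b}w_{b'b''}(a,\sigma). \tag{2}
$$

By (1), $\sum_aG^\tau(a,\Phi_{ax})_b$ telescopes to $L_{bx}-L_{b_0x}$, so $G^\tau$ is unbiased.

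Call $\nu\in\mathcal P_d$ *generic* if the numbers $\ell_a^\top\nu$, $a\in[k]$, are distinct. Generic points are dense because the rows of $L$ are distinct. The next two facts are known, and Appendix A gives their short proofs.

**Lemma 1.** *For every generic $\nu$ there is a path system such that $\ell_a^\top\nu\le\ell_b^\top\nu$ whenever $a\in P_b$.*

**Lemma 2.** *In a locally observable game, each $w_{bb'}$ can be chosen to vanish for actions outside $\{b,b'\}$ and to satisfy $\|w_{bb'}\|_\infty\le m$.*

**Intermediate Regimes.** The environment is in the *adversarial regime with a $(\Delta,C,T)$ self-bounding constraint*, where $\Delta\in[0,1]^k$ and $C\ge0$, if

$$
R_T\ge\mathbb E\Big[\sum_{t=1}^T\Delta_{A_t}\Big]-C. \tag{3}
$$

In this regime we assume a unique optimal action: for some $a^\circ$, we have $\Delta_{\min}:=\min_{a\ne a^\circ}\Delta_a>0$.

The stochastic regime with outcome distribution $\nu^*$ satisfies (3) with $\Delta_a=(\ell_a-\ell_{a^\circ})^\top\nu^*$ and $C=0$. In the *stochastic regime with adversarial corruptions*, the opponent replaces i.i.d. outcomes $x'_t$ by $x_t$ without seeing $A_t$, at corruption level $C=\mathbb E[\sum_t\|Le_{x_t}-Le_{x'_t}\|_\infty]$. Replacing $x_t$ by $x_t'$ changes the regret against $a^\circ$ by at most $2C$, so (3) holds with $2C$ in place of $C$. The learner knows neither $\Delta$ nor $C$.

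## 3. Follow-the-Regularized-Leader

Follow-the-regularized-leader with the Shannon entropy is exponential weights. For $Y\in\mathbb R^\Pi$ and $\beta>0$, its potential and weights are

$$
S(\beta,Y)=-\beta\log\sum_{b\in\Pi}e^{-Y_b/\beta},\qquad q(\beta,Y)_b=\frac{e^{-Y_b/\beta}}{\sum_{b'\in\Pi}e^{-Y_{b'}/\beta}}.
$$

We regard $q(\beta,Y)$ as an element of $\mathcal P(\Pi)$. Direct calculation gives

$$
S(\beta,Y)\le\min_bY_b,\qquad S(\beta,0)=-\beta\log n,\qquad \partial_\beta S(\beta,Y)=-H(q(\beta,Y)). \tag{4}
$$

A pair $(p,G)$ with $p\in\mathcal P_k$ is *admissible* for $(q,\beta)$ if $G$ is unbiased, $p\ge q/2$, and $|G(a,\sigma)_b|\le\beta p_a$ for all $a,\sigma,b$. Its *cost* is

$$
\max_{x\in[d]}\Big[(p-q)^\top Le_x+\frac1\beta\sum_{a:\,p_a>0}\frac{\sum_{b\in\Pi}q_bG(a,\Phi_{ax})_b^2}{p_a}\Big]. \tag{5}
$$

Sections 4 and 5 construct admissible pairs of small cost.

> **Algorithm 1.**
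> **Input:** $B>0$, differentiable penalties $F_t:[B,\infty)\to[0,\infty)$, and a rule for choosing admissible pairs.
>
> Set $Y_1=0$. For $t=1,2,\dots$:
> 1. Choose $\beta_t\in\arg\max_{\beta\ge B}\{S(\beta,Y_t)-F_t(\beta)\}$ and set $q_t=q(\beta_t,Y_t)$.
> 2. Choose an admissible pair $(p_t,G_t)$ for $(q_t,\beta_t)$.
> 3. Draw $A_t\sim p_t$ and observe $\sigma_t$. Set $\hat y_t=G_t(A_t,\sigma_t)/p_{t,A_t}$ and $Y_{t+1}=Y_t+\hat y_t$.

The maximum exists because $S(\beta,Y)\le\max_bY_b-\beta\log n\to-\infty$ as $\beta\to\infty$. All choices follow fixed deterministic rules. The algorithm's variables thus take finitely many values, and all expectations below are finite.

**Lemma 3.** *Let $D_t$ be the cost of $(p_t,G_t)$ plus $F_{t+1}(\beta_t)-F_t(\beta_t)$. Then Algorithm 1 satisfies*

$$
-F_t'(\beta_t)\le H(q_t)\qquad\text{and}\qquad R_T\le B\log n+F_1(B)+\mathbb E\Big[\sum_{t=1}^TD_t\Big].
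$$

*Proof.* The right derivative of the objective in Step 1 is nonpositive at $\beta_t$. By (4), this is the first claim.

Let $W_t$ be the maximum value in Step 1. Since $\beta_t$ is also feasible in round $t+1$,

$$
\begin{aligned}
W_{t+1}-W_t+F_{t+1}(\beta_t)-F_t(\beta_t)
&\ge S(\beta_t,Y_{t+1})-S(\beta_t,Y_t)\\
&=-\beta_t\log\sum_bq_{tb}e^{-\hat y_{tb}/\beta_t}\\
&\ge\sum_bq_{tb}\hat y_{tb}-\frac1{\beta_t}\sum_bq_{tb}\hat y_{tb}^2 .
\end{aligned}
$$

The last step uses $\log z\le z-1$, the bound $e^{-z}\le1-z+z^2$ for $|z|\le1$, and $|\hat y_{tb}|\le\beta_t$. By (4), $W_{T+1}\le Y_{T+1,a^*}$ and $W_1\ge-B\log n-F_1(B)$. Summing over $t$ gives

$$
\sum_{t,b}q_{tb}(\hat y_{tb}-\hat y_{ta^*})\le B\log n+F_1(B)+\sum_t\Big[\frac1{\beta_t}\sum_bq_{tb}\hat y_{tb}^2+F_{t+1}(\beta_t)-F_t(\beta_t)\Big].
$$

Now take the mean of the round-$t$ terms given the past and $x_t$. Since $G_t$ is unbiased and $G_t(a,\cdot)=0$ when $p_{ta}=0$, the term on the left has mean $(q_t-e_{a^*})^\top Le_{x_t}$. The quadratic term has mean equal to the second term of (5) at $x_t$. Adding $\mathbb E[\sum_t(p_t-q_t)^\top Le_{x_t}]$ to both sides proves the second claim. ∎

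To use (3), we compare the entropy with $v_t:=u(q_t)+1/T$. Let $\pi_b=1$ for one maximizer $b$ of $q_{tb}$, and let $\pi_b=1/(nT)$ for the other actions in $\Pi$. Summing $q_{tb}\log(\pi_b/q_{tb})\le\pi_b-q_{tb}$ over $b\in\Pi$ gives

$$
H(q_t)\le\Lambda\,u(q_t)+1/T\le\Lambda v_t. \tag{6}
$$

The following form of the self-bounding argument is proved in Appendix A.

**Lemma 4.** *Let $j\in\{1,2\}$, $M\ge1$, and $R_0\ge0$. Suppose that (3) holds with $\Delta_{\min}>0$ and that Algorithm 1 satisfies*

$$
R_T\le R_0+\mathbb E\Big[\sum_{t=1}^T\big(Mv_t^j/t\big)^{1/(j+1)}\Big].
$$

*Then $R_T=O\big(R_0+K+(KC^j)^{1/(j+1)}\big)$, where $K=M\log T/\Delta_{\min}^j$.*

## 4. Locally Observable Case

### 4.1 Exploration Along Paths

The next lemma replaces $q$ by a distribution that is no worse for any outcome and supports estimation with small variance.

**Lemma 5.** *In a locally observable game, for every $q\in\mathcal P(\Pi)$ there are $r\in\mathcal P(\Pi)$ and an unbiased $G$ such that, for all $x,a,\sigma,b$,*

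$$
(r-q)^\top Le_x\le0,\qquad |G(a,\sigma)_b|\le2m\,\mathbb 1[a\in\Pi],\qquad \sum_{b'\in\Pi}q_{b'}G(a,\sigma)_{b'}^2\le4m^2n\,r_a. \tag{7}
$$

*Proof.* Fix a path system $\tau$. Let $r^\tau$ be the law of the action obtained by drawing $b\sim q$ and then a uniform element of $P_b$. Define $G^\tau$ by (2), using the functions of Lemma 2. An action lies on at most two steps of a simple path, so $|G^\tau(a,\sigma)_b|\le2m\,\mathbb 1[a\in P_b]$. Since $|P_b|\le n$,

$$
\sum_bq_bG^\tau(a,\sigma)_b^2\le4m^2\sum_{b:\,a\in P_b}q_b\le4m^2n\,r^\tau_a .
$$

Thus every $(r^\tau,G^\tau)$ satisfies the last two conditions in (7). By convexity, so does every average of these pairs.

There are finitely many path systems, so $\nu\mapsto\min_\tau(r^\tau-q)^\top L\nu$ is continuous. By Lemma 1 it is nonpositive at generic $\nu$, and hence on all of $\mathcal P_d$. Von Neumann's theorem states that $\min_\mu\max_\nu\mu^\top Z\nu=\max_\nu\min_\mu\mu^\top Z\nu$ for any finite matrix $Z$, where $\mu$ and $\nu$ range over probability vectors. Applied to $Z_{\tau x}=(r^\tau-q)^\top Le_x$, it gives a distribution $\mu$ with $\sum_\tau\mu_\tau Z_{\tau x}\le0$ for every $x$. Take $(r,G)=\sum_\tau\mu_\tau(r^\tau,G^\tau)$. ∎

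### 4.2 Proposed Algorithm

Run Algorithm 1 with

$$
B=8mn,\qquad F_t(\beta)=\frac{\kappa t}{\beta},\qquad \kappa=17m^2n^2. \tag{8}
$$

Given $(q,\beta)$, take any pair $(r,G)$ as in Lemma 5. Finding one is a convex feasibility problem, and paths are needed only to show that it has a solution. With $U$ the uniform distribution on $\Pi$, set

$$
p=\tfrac12q+\big(\tfrac12-\gamma\big)r+\gamma U,\qquad \gamma=\frac{2mn}{\beta}\le\frac14. \tag{9}
$$

**Lemma 6.** *For $\beta\ge8mn$, this pair $(p,G)$ is admissible and has cost at most $\kappa/\beta$.*

*Proof.* Admissibility follows from $p\ge q/2$ and from $\beta p_a\ge2m$ for $a\in\Pi$. By (7), the first term of (5) is at most $\gamma$. Since $p\ge r/4$, the second is at most $\beta^{-1}\sum_{a\in\Pi}4m^2n\,r_a/p_a\le16m^2n^2/\beta$. Finally, $\gamma\le m^2n^2/\beta$. ∎

### 4.3 Regret Analysis for Locally Observable Games

**Theorem 7.** *Consider a non-degenerate locally observable game without duplicate actions. Algorithm 1 with (8) and (9), which does not use $T$, satisfies*

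$$
R_T\le29\,mk_\Pi\sqrt{T\log k_\Pi}
$$

*in the adversarial regime. Under a $(\Delta,C,T)$ self-bounding constraint with $\Delta_{\min}>0$, it also satisfies*

$$
R_T=O\Bigg(\frac{m^2k_\Pi^2\log(T)\log(k_\Pi T)}{\Delta_{\min}}+\sqrt{\frac{Cm^2k_\Pi^2\log(T)\log(k_\Pi T)}{\Delta_{\min}}}\Bigg).
$$

*Proof.* Lemma 6 gives $D_t\le2\kappa/\beta_t$. The first claim of Lemma 3 reads $\kappa t/\beta_t^2\le H(q_t)$, so $\kappa/\beta_t\le\sqrt{\kappa H(q_t)/t}$. Since $B\log n+\kappa/B\le12mn\log n$, the second claim gives

$$
R_T\le12mn\log n+2\,\mathbb E\Big[\sum_{t=1}^T\sqrt{\kappa H(q_t)/t}\Big]. \tag{10}
$$

Using $H(q_t)\le\log n$, we get $R_T\le12mn\log n+17mn\sqrt{T\log n}$. This proves the adversarial bound when $T\ge\log n$. Otherwise $R_T\le T\le\sqrt{T\log n}$.

For the second bound, insert (6) into (10) and apply Lemma 4 with $j=1$, $M=4\kappa\Lambda$, and $R_0=12mn\log n=O(K)$. ∎

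Since $k_\Pi\le k$ and $\log T\ge1$, these bounds imply those of Tsuchiya et al. (2023a) for locally observable games.

## 5. Globally Observable Case

### 5.1 Proposed Algorithm

Fix any unbiased function $G^\circ$, such as (2) for a path system, which exists by Lemma 1. The game-dependent constant is

$$
c=c_{\mathcal G}=\max\{1,k\|G^\circ\|_\infty\},
$$

where $\|G^\circ\|_\infty=\max_{a,\sigma,b}|G^\circ(a,\sigma)_b|$. Run Algorithm 1 with

$$
B=25c^2,\qquad F_t(\beta)=\frac{c^2t^2}{\Lambda\beta^2}. \tag{11}
$$

Given $(q,\beta)$, let $\hat b$ maximize $q_b$, and set

$$
G(a,\sigma)_b=G^\circ(a,\sigma)_b-G^\circ(a,\sigma)_{\hat b},\qquad p=(1-\gamma)q+\frac\gamma k\mathbf 1,\qquad \gamma=2c\sqrt{\frac{u(q)}\beta}+\frac{2c}\beta. \tag{12}
$$

**Lemma 8.** *For $\beta\ge25c^2$, this pair is admissible and has cost at most $4c\sqrt{u(q)/\beta}+2c/\beta$.*

*Proof.* The function $G$ is unbiased, $\gamma\le2/5+2/25<1/2$, and $|G(a,\sigma)_b|\le2c/k\le\beta\gamma/k\le\beta p_a$. Hence the pair is admissible.

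The first term of (5) is at most $\gamma$. Since $G(a,\sigma)_{\hat b}=0$, we have $\sum_bq_bG(a,\sigma)_b^2\le4c^2u(q)/k^2$. With $p_a\ge\gamma/k$, the second term is at most $4c^2u(q)/(\beta\gamma)\le2c\sqrt{u(q)/\beta}$. ∎

### 5.2 Regret Analysis for Globally Observable Games

**Theorem 9.** *Consider a non-degenerate globally observable game without duplicate actions. Algorithm 1 with (11) and (12), which uses $T$, satisfies*

$$
R_T\le38\big(c_{\mathcal G}^2\log(k_\Pi T)\big)^{1/3}T^{2/3}
$$

*in the adversarial regime. Under a $(\Delta,C,T)$ self-bounding constraint with $\Delta_{\min}>0$, it also satisfies*

$$
R_T=O\Bigg(\frac{c_{\mathcal G}^2\log(T)\log(k_\Pi T)}{\Delta_{\min}^2}+\bigg(\frac{C^2c_{\mathcal G}^2\log(T)\log(k_\Pi T)}{\Delta_{\min}^2}\bigg)^{1/3}\Bigg).
$$

*Proof.* Let $v$ be either $1$ or $v_t$. In both cases $u(q_t)\le v$ and $H(q_t)\le\Lambda v$. The first claim of Lemma 3 then gives $\beta_t^{-3}\le\Lambda^2v/(c^2t^2)$. Writing $z_t=(c^2\Lambda v^2/t)^{1/3}$, we obtain

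$$
c\sqrt{v/\beta_t}\le z_t\qquad\text{and}\qquad \frac{c^2t}{\Lambda\beta_t^2}\le z_t .
$$

Lemma 8 and $(t+1)^2-t^2\le3t$ now give $D_t\le7z_t+2c/\beta_t$. Also, $B\log n+F_1(B)\le26c^2\Lambda$.

First take $v=1$. Since $\beta_t\ge4$, we have $2c/\beta_t\le c/\sqrt{\beta_t}\le z_t$. As $\sum_{t\le T}t^{-1/3}\le\frac32T^{2/3}$, Lemma 3 gives

$$
R_T\le26c^2\Lambda+12(c^2\Lambda)^{1/3}T^{2/3}.
$$

This proves the adversarial bound when $T\ge c^2\Lambda$. Otherwise $R_T\le T\le(c^2\Lambda)^{1/3}T^{2/3}$.

Next take $v=v_t$. By the AM–GM inequality, $2c/\beta_t\le c^2t/(\Lambda\beta_t^2)+\Lambda/t\le z_t+\Lambda/t$. Hence

$$
R_T\le26c^2\Lambda+\Lambda(1+\log T)+8\,\mathbb E\Big[\sum_{t=1}^T(c^2\Lambda v_t^2/t)^{1/3}\Big].
$$

Apply Lemma 4 with $j=2$, $M=8^3c^2\Lambda$, and $R_0=26c^2\Lambda+\Lambda(1+\log T)=O(K)$. ∎

The second bound equals that of Tsuchiya et al. (2023a), and the first is smaller than theirs by a factor of $(\log T)^{1/3}$.

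## Appendix A. Omitted Proofs

### A.1 Proof of Lemma 1

We use the following standard fact (Schrijver, 1986, Chapter 8). If a full-dimensional polytope is defined by finitely many linear inequalities, then those among them that define facets already describe it.

Let $b_0$ be the unique optimal action for $\nu$. It lies in $\Pi$ by non-degeneracy. Take $b\in\Pi\setminus\{b_0\}$, so that $\nu\notin\mathcal C_b$. The cell $\mathcal C_b$ is full-dimensional in the affine hull of $\mathcal P_d$, so $\nu$ violates one of its facet-defining inequalities.

This inequality is not a nonnegativity constraint, because $\nu\in\mathcal P_d$. It therefore compares $b$ with an action $a$ for which $\ell_a^\top\nu<\ell_b^\top\nu$. Its facet is $\mathcal C_a\cap\mathcal C_b$, which has dimension $d-2$. In particular $\mathcal C_a\ne\emptyset$, so $a\in\Pi$ and $a$ is a neighbor of $b$.

Repeating this step strictly decreases the loss under $\nu$. It produces a simple path, which can end only at $b_0$. ∎

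### A.2 Proof of Lemma 2

Let $w$ satisfy (1) and vanish for actions outside $\{b,b'\}$. Form a bipartite graph whose vertices are the pairs $(b,\Phi_{bx})$ and $(b',\Phi_{b'x})$, with an edge joining these two pairs for each $x$. It has at most $2m$ vertices. Put $f(b,\sigma)=w(b,\sigma)$ and $f(b',\sigma)=-w(b',\sigma)$.

Equation (1) prescribes only the differences of $f$ across edges, and each lies in $[-1,1]$. So $f$ varies by at most $2m-1$ on each connected component. Adding a constant to $f$ on each component preserves (1) and can make $|f|\le m$. Finally, set $w=0$ on all action–symbol pairs that are not vertices. ∎

### A.3 Proof of Lemma 4

We may assume $R_T\ge0$. Since $p_t\ge q_t/2$, we have $1-p_{ta^\circ}\ge(1-q_{ta^\circ})/2\ge u(q_t)/2$. Thus (3) gives

$$
\mathbb E\Big[\sum_tv_t\Big]\le1+\frac{2(R_T+C)}{\Delta_{\min}}.
$$

For every $\varepsilon>0$, the weighted AM–GM inequality gives $(Mv_t^j/t)^{1/(j+1)}\le\varepsilon v_t+M/(\varepsilon^jt)$. Take $\varepsilon=\theta\Delta_{\min}/2$ with $\theta\in(0,1/2]$. Using $\sum_{t\le T}1/t\le2\log T$, we obtain

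$$
R_T\le R_0+1+\theta(R_T+C)+8K/\theta^j .
$$

It follows that $R_T\le2(R_0+1+\theta C+8K/\theta^j)$. Choose $\theta=\min\{1/2,(K/C)^{1/(j+1)}\}$, with $\theta=1/2$ if $C=0$. Since $K\ge1$, the claim follows. ∎
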